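\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amssymb,latexsym,amsmath,amsthm,mathrsfs}

\newcommand{\Prop}{\mathscr{P}}
\newcommand{\Agnt}{\mathscr{A}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Rng}{\mathcal{C}}
\newcommand{\pre}{\mathsf{pre}}
\newcommand{\DETL}{\mathsf{DETL}}
\newcommand{\YDEL}{\mathsf{YDEL}}
\newcommand{\Sfive}{\mathsf{S5}}
\newcommand{\Inc}{\mathsf{Inc}}
\newcommand{\Closed}{\mathsf{Closed}}
\newcommand{\Safe}{\mathsf{Safe}}
\newcommand{\ok}{\mathsf{ok}}
\newcommand{\go}{\mathsf{go}}
\newcommand{\halt}{\mathsf{stop}}
\newcommand{\may}[1]{\langle{#1}\rangle}
\newcommand{\eqdef}{\stackrel{\mbox{\tiny def}}{=}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}

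\title{Quantifying over Temporal-Epistemic Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  The Dynamic Epistemic Temporal Logic of Renne, Sack, and Yap has an
  operator for yesterday but none for tomorrow. A natural candidate is
  the quantifier $[N]$, read ``after every action.'' Hales showed that
  the atemporal version of this quantifier can be eliminated. We let
  $[N]$ range over the temporal actions that satisfy any chosen set of
  the nine conditions listed by Renne, Sack, and Yap, with
  preconditions that are either allowed or forbidden to mention the
  past. For unconstrained epistemic relations, we prove a dichotomy.
  If the actions must preserve history and their preconditions may
  mention the past, then $[N]$ is effectively eliminable and the logic
  is decidable. In every other case, model checking on one fixed
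  two-world model is many-one equivalent to true arithmetic, and the
  logic has no recursive axiomatization. One agent and one letter
  suffice. For preconditions that cannot mention the past, the model
  checking result also holds for $\Sfive$ actions, with two agents and
  a fixed three-world $\Sfive$ model.
\end{abstract}

\section{Introduction}

A person who wonders what could be true tomorrow has to consider
everything that could be done today. In \emph{Dynamic Epistemic Logic}
\cite{BMS}, this thought leads to operators that quantify over actions
\cite{APAL,TBA,Hales}. When Renne, Sack, and Yap introduced
\emph{Dynamic Epistemic Temporal Logic} ($\DETL$), they mentioned such
an operator $[N]$ as a possible partner for their yesterday operator
$[Y]$, but did not study its logic \cite[Remark~3.3]{RSY}. One might
expect $[N]$ to be harmless, since quantifying over atemporal action
models adds nothing to basic modal logic \cite{Hales}.

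Temporal actions, however, can interact with the past in two ways.
Their preconditions may \emph{read} it, and, unless they preserve
history, they may \emph{rewrite} it. We ask how these two abilities
affect the logic of $[N]$. Among the classes of actions defined by the
conditions of \cite{RSY}, with no constraint on the epistemic
relations, the answer is that $[N]$ is eliminable exactly when actions
can read the past but cannot rewrite it. In all other cases, even the
theory of the two-world model in which nobody knows whether $p$ is as
hard as true arithmetic. By comparison, the undecidable logics of
arbitrary announcements and arbitrary arrow updates have model checking
problems in PSPACE \cite{GAL,AAUL}.

We give the definitions and state the dichotomy in
Section~\ref{section:system}. The two examples of
Section~\ref{section:examples} isolate the sources of undecidability.
Section~\ref{section:reduction} proves the positive half of the
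dichotomy. Section~\ref{section:hard} proves the negative half and its
$\Sfive$ variant. Earlier work, including the ideas we borrow, is
discussed in Section~\ref{section:connections}.

\section{The System}
\label{section:system}

Fix a nonempty finite set $\Agnt$ of agents and a nonempty countable
set $\Prop$ of letters. Our models, actions, and conditions are those
of \cite{RSY}. A \emph{Kripke model} $M$ has a nonempty set $W^M$ of
worlds, an epistemic relation $\to_a$ for each agent $a$, a temporal
relation $\leadsto$, and a valuation. If $v\leadsto w$, then $v$ is a
\emph{yesterday} of $w$. An \emph{action model} $U$ has a nonempty
finite set of events, relations of the same kinds, and a precondition
formula $\pre(s)$ for each event $s$. A \emph{situation} $(M,w)$ or an
\emph{action} $(U,s)$ is such a structure together with a
\emph{point}. A structure is \emph{atemporal} if $\leadsto$ is empty.
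An event without a yesterday is a \emph{past state}. Until
Section~\ref{section:s5}, the relations $\to_a$ are arbitrary.

\begin{definition}[Languages]
  \emph{Static} formulas are built from letters using the Boolean
  connectives, the modalities $\Box_a$, and $[Y]$. A static formula is
  \emph{epistemic} if it does not contain $[Y]$. The language $L_N$
  has, in addition, the modality $[N]$ and a modality $[U,s]$ for each
  action with static preconditions. The duals are written
  $\Diamond_a$, $\may{Y}$, $\may{N}$, and $\may{U,s}$.
  \emph{Existential} formulas are built from $\top$ and literals using
  $\land$ and the modalities $\Diamond_a$.
\end{definition}

\begin{definition}[Semantics]
  A \emph{range} is a set $\Rng$ of actions with static preconditions.
  Truth relative to $\Rng$ has the usual clauses for letters, Boolean
  connectives, and $\Box_a$, along with the following.
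  \begin{itemize}
  \item $M,w\models[Y]\varphi$ iff $\varphi$ holds at every yesterday
    of $w$.
  \item $M,w\models[U,s]\varphi$ iff $M,w\not\models\pre(s)$ or
    $M[U],(w,s)\models\varphi$.
  \item $M,w\models[N]\varphi$ iff $M,w\models[U,s]\varphi$ for every
    $(U,s)\in\Rng$.
  \end{itemize}
  The worlds of $M[U]$ are the pairs $(v,t)$ with
  $M,v\models\pre(t)$, and $(v,t)$ satisfies the same letters as $v$.
  We put $(v,t)\to_a(v',t')$ iff $v\to_av'$ and $t\to_at'$. We put
  $(v',t')\leadsto(v,t)$ iff either $v'=v$ and $t'\leadsto t$, or
  $v'\leadsto v$ and $t'=t$ is a past state.
\end{definition}

Every $[N]$-free formula can be effectively converted into an
equivalent static one by the reduction axioms of $\DETL$
\cite[Theorems~4.2 and~4.3]{RSY}. So nothing would be gained by
allowing action modalities in preconditions.

The \emph{depth} $\mathrm{d}(s)$ of an event is the supremum of the
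lengths of the $\leadsto$-paths ending at $s$. An \emph{epistemic past
  state} is a past state that has a valid precondition and is its own
unique $\to_a$-successor for every agent $a$.

\begin{definition}[Conditions on Actions]
  \label{def:conditions}
  There are six \emph{structural} conditions.
  \begin{itemize}
  \item \emph{Depth-definedness}: all depths are finite.
  \item \emph{Knowledge of the past}: if $s\to_at$ and $s$ has a
    yesterday, then so does $t$.
  \item \emph{Knowledge of the initial time}: if $s\to_at$ and $s$ is
    a past state, then so is $t$.
  \item \emph{Uniqueness of the past}: no event has two yesterdays.
  \item \emph{Perfect recall}: if $s'\leadsto s\to_at$, then
    $s'\to_at'\leadsto t$ for some $t'$.
  \item \emph{Synchronicity}: all depths are finite, and $s\to_at$
    implies $\mathrm{d}(s)=\mathrm{d}(t)$.
  \end{itemize}
  There are three \emph{preservation} conditions.
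  \begin{itemize}
  \item \emph{History preservation}: all past states are epistemic
    past states, and $\pre(s)\to\pre(s')$ is valid whenever
    $s'\leadsto s$.
  \item \emph{Past preservation}: history preservation holds, and each
    $\leadsto$-path ending at the point extends backward to one that
    starts at a past state.
  \item \emph{Time-advancing}: past preservation holds, and the point
    has a yesterday.
  \end{itemize}
  For a set $\Gamma$ of these nine conditions, $\Rng^Y_\Gamma$ is the
  range of all actions with static preconditions that satisfy
  $\Gamma$. The range $\Rng_\Gamma$ consists of those members of
  $\Rng^Y_\Gamma$ whose preconditions are epistemic.
\end{definition}

All these ranges are decidable sets. The operator of
\cite[Remark~3.3]{RSY} has range $\Rng_\emptyset$ or
$\Rng^Y_\emptyset$, depending on whether the word ``epistemic'' there
is taken to exclude $[Y]$. Part (b) of our main theorem covers both
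readings.

Fix a letter $p$. Let $M_0$ be the atemporal model with two worlds and
universal epistemic relations in which $p$ holds at exactly one world
$w^*$ and all other letters are false. \emph{True arithmetic} is the
first-order theory of $(\Nat,0,1,+,\cdot)$.

\begin{theorem}[Dichotomy]
  \label{theorem:main}
  Let $\Rng$ be $\Rng_\Gamma$ or $\Rng^Y_\Gamma$ for some $\Gamma$.
  \begin{enumerate}
  \item[(a)] If $\Rng=\Rng^Y_\Gamma$ and $\Gamma$ contains a
    preservation condition, then each $L_N$-formula is effectively
    equivalent to a static formula. Validity and model checking on
    finite models are decidable.
  \item[(b)] Otherwise, the set of $L_N$-formulas true at $(M_0,w^*)$
    is many-one equivalent to true arithmetic. Moreover, validity over
    any class of models containing $M_0$ is not arithmetical, and so
    is not recursively axiomatizable.
  \end{enumerate}
\end{theorem}

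We prove (b) for two broad kinds of range. Call an action or action
model \emph{plain} if it is atemporal and has epistemic preconditions.
As in \cite{RSY}, we obtain $U^\sharp$ from a plain $U$ by adding an
epistemic past state $\flat$, with precondition $\top$, as a yesterday
of every event of $U$.

\begin{definition}[Blind and Overwriting Ranges]
  A range is \emph{blind} if all its preconditions are epistemic and
  it contains $(U^\sharp,s)$ for every plain action $(U,s)$. A range
  is \emph{overwriting} if it contains every plain action.
\end{definition}

Each $(U^\sharp,s)$ satisfies all nine conditions, and each plain
action satisfies the six structural ones. Hence every range in
Theorem~\ref{theorem:main}(b) is blind or overwriting. To \emph{play}
a plain action $(U,s)$ is to execute $(U,s)$ or $(U^\sharp,s)$,
whichever the range contains. The choice does not affect the epistemic
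structure reachable from the new point.

Bisimulations follow epistemic arrows and pass from worlds to their
yesterdays. \emph{Epistemic bisimulations} ignore time; they are
preserved by products with plain action models. The following facts
are immediate from the definition of $M[U]$.

\begin{lemma}[Projection]
  \label{lemma:projection}
  Let $(v,t)$ be a world of $M[U]$.
  \begin{enumerate}
  \item[(a)] Each existential formula true at $(v,t)$ is true at $v$.
  \item[(b)] If $(v',t')\leadsto(v,t)$, then either $v'=v$, or
    $v'\leadsto v$ and $t'=t$.
  \item[(c)] If $t$ is an epistemic past state, then $(v,t)$ is
    bisimilar to $v$.
  \end{enumerate}
\end{lemma}

\section{Examples}
\label{section:examples}

In the atemporal setting, an action can duplicate a world and treat
the copies differently, so it has no need to tell similar worlds
apart. The next two examples show how time can force it to do so.
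Fix an agent $a$ and an existential formula $\mu$. We write $\Box$ and
$\Diamond$ for $\Box_a$ and $\Diamond_a$, and ``successor'' means
$\to_a$-successor. For sets of worlds $S$ and $S'$, write
$S\sqsubseteq S'$ if every epistemic formula true somewhere in $S$ is
true somewhere in $S'$.

\begin{example}[Not Reading the Past]
  \label{example:blind}
  Let the range be blind. Suppose that the set of successors of $w$ is
  $S\cup S'$, that $\may{Y}\mu$ holds throughout $S$, and that $\mu$,
  $\may{Y}\mu$, and $\may{Y}\may{Y}\mu$ all fail throughout $S'$. We
  claim that $S\sqsubseteq S'$ iff $w$ satisfies
  \[
  \beta\eqdef\lnot\may{N}\bigl(\Diamond\top\land
  \Box\may{Y}\may{Y}\mu\bigr).
  \]

  Suppose an epistemic $\psi$ holds somewhere in $S$ and nowhere in
  $S'$. Let $U$ have two events $s\to_ar$, with preconditions $\top$
  and $\psi$. In $M[U^\sharp]$, the world $(w,s)$ has a successor, and
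  each successor has the form $(z,r)$ with $z\in S$. Its yesterday
  $(z,\flat)$ satisfies $\may{Y}\mu$. Hence $\beta$ fails.

  Conversely, suppose $(U,s)$ witnesses the failure of $\beta$, and
  let $(z,r)$ be a successor of $(w,s)$. By Projection, no world
  $(z',r)$ with $z'\in S'$ satisfies $\may{Y}\may{Y}\mu$. So the
  epistemic formula $\pre(r)$ fails throughout $S'$. It holds at $z$,
  which must therefore lie in $S$.
\end{example}

\begin{example}[Rewriting the Past]
  \label{example:overwrite}
  Let the range be overwriting. Suppose that $w_1$ is the only
  yesterday of $w_2$ and that $w_0$ is the only yesterday of $w_1$.
  Let $S$ and $S'$ be the sets of successors of $w_1$ and $w_2$,
  respectively. Assume that $\mu$ fails throughout $S\cup S'$, that
  $w_0\models\Diamond\mu$ if $S\neq\emptyset$, and that no world
  reachable from $S\cup S'$ by zero or more epistemic arrows has a
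  yesterday. We claim that $S\sqsubseteq S'$ iff $w_2$ satisfies
  \[
  \beta'\eqdef\lnot\may{N}\bigl(\Box\bot\land
  \may{Y}(\Diamond\top\land\may{Y}\Diamond\mu)\bigr).
  \]

  Suppose an epistemic $\psi$ holds somewhere in $S$ and nowhere in
  $S'$. Take the plain action model with events $s,r,r'$,
  preconditions $\top,\psi\lor\mu,\top$, an arrow $s\to_ar$, and
  arrows from $r$ and $r'$ to $r'$ for all agents. In the product we
  have $(w_0,s)\leadsto(w_1,s)\leadsto(w_2,s)$. These worlds satisfy
  $\Diamond\mu$, $\Diamond\top$, and $\Box\bot$, respectively. Hence
  $\beta'$ fails.

  Conversely, suppose $(U,s)$ witnesses the failure of $\beta'$ by way
  of $(z_0,t_0)\leadsto(z_1,t_1)\leadsto(w_2,s)$. By Projection, $z_0$
  is one of $w_0,w_1,w_2$ and satisfies $\Diamond\mu$, so $z_0=w_0$.
  Both temporal steps therefore change the first coordinate, and
  $(z_1,t_1)=(w_1,s)$. This world has a successor $(z,r)$, whereas
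  $(w_2,s)$ has none. So $\pre(r)$ holds somewhere in $S$ and nowhere
  in $S'$. Replacing its subformulas $[Y]\chi$ by $\top$ gives an
  epistemic formula with the same truth values on $S\cup S'$.
\end{example}

\section{Reduction and Completeness}
\label{section:reduction}

In this section $\Rng=\Rng^Y_\Gamma$, where $\Gamma$ contains a
preservation condition. Fix a finite set of letters. Write
$v\equiv_jv'$ if $v$ and $v'$ agree on the static formulas in these
letters of modal depth at most $j$, counting both $\Box_a$ and $[Y]$.
We use the standard back-and-forth characterization of $\equiv_j$. The
class of $v$ is defined by a formula $\chi_j(v)$, taken from a finite
list computable from $j$.

\begin{lemma}[Bounded Witnesses]
  \label{lemma:bounded}
  From the letters and $k\geq1$ one can compute a finite set
  $\mathcal{F}_k\subseteq\Rng$ with the following property. Whenever
  $(U,s)\in\Rng$ and $M,w\models\pre(s)$, some
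  $(X,x)\in\mathcal{F}_k$ satisfies $M,w\models\pre(x)$ and
  $(M[X],(w,x))\equiv_k(M[U],(w,s))$.
\end{lemma}
\begin{proof}
  If $s$ is a past state, then by Projection we may take $X$ to be a
  single epistemic past state with precondition $\top$. So assume it
  is not. We build a possibly infinite action model $X_0$ and then
  pass to a quotient of bounded size.

  \medskip
  \textsc{Construction:} The events of $X_0$ are an epistemic past
  state $\flat$ with precondition $\top$ and the tuples $(v,t,i,j)$
  such that $(v,t)\in W^{M[U]}$, $t$ is not a past state,
  $1\leq i\leq k$, and $0\leq j\leq k$. Such a tuple has precondition
  $\chi_j(v)$. Let $[v,t,i,j]$ denote $\flat$ if $i=0$ or $t$ is a
  past state, and the tuple $(v,t,i,j)$ otherwise. Besides the loops
  at $\flat$, the arrows are
  \begin{align*}
    [v,t',i-1,j]&\leadsto(v,t,i,j) &&\text{if } t'\leadsto t,\\
    (v,t,i,j)&\to_a[u,r,i,j-1] &&\text{if } j>0\text{ and }
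    (v,t)\to_a(u,r).
  \end{align*}
  In the first line, $(v,t')$ is a world of $M[U]$ by history
  preservation. The point is $(w,s,k,k)$.

  \medskip
  \textsc{Truth preservation:} We show by induction on $n$ that
  \[
  v'\equiv_jv\text{ and }n\leq\min(i,j)
  \quad\text{imply}\quad (v',[v,t,i,j])\equiv_n(v,t).
  \]
  This is clear if $n=0$, and it follows from Projection if $t$ is a
  past state. Otherwise $x=[v,t,i,j]$ is a tuple. The yesterdays of
  $(v',x)$ and of $(v,t)$ are the worlds $(v',[v,t',i-1,j])$ and
  $(v,t')$ with $t'\leadsto t$, and these match by the induction
  hypothesis. It remains to match the epistemic arrows.
  \begin{itemize}
  \item Given $(v,t)\to_a(u,r)$, choose $u'$ with $v'\to_au'$ and
    $u'\equiv_{j-1}u$. Then $(u',[u,r,i,j-1])$ is a matching
    $\to_a$-successor of $(v',x)$.
  \item Given $(v',x)\to_a(u',y)$, write $y=[u,r,i,j-1]$ with
    $(v,t)\to_a(u,r)$. If $y$ is a tuple, its precondition gives
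    $u'\equiv_{j-1}u$. If $y=\flat$, then $r$ is a past state and has
    a valid precondition, so we may choose $u$ afresh with $v\to_au$
    and $u'\equiv_{j-1}u$. In both cases $(u,r)$ matches $(u',y)$.
  \end{itemize}

  \textsc{Conditions:} The only past state of $X_0$ is $\flat$, all
  depths are at most $k$, and a yesterday of a tuple is $\flat$ or has
  the same precondition as the tuple. This gives the preservation
  conditions, depth-definedness, and knowledge of the initial time.
  The other four conditions pass from $U$ to $X_0$. For uniqueness and
  knowledge of the past this is immediate. For synchronicity, note
  that $[v,t,i,j]$ has depth $\min(\mathrm{d}(t),i)$. For perfect
  recall, suppose
  \[
  x'=[v,t',i-1,j]\leadsto(v,t,i,j)\to_a[u,r,i,j-1]=y,
  \]
  where $t'\leadsto t$ and $(v,t)\to_a(u,r)$. Choose $r'$ with
  $t'\to_ar'\leadsto r$. Then $y$ is a tuple with yesterday
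  $y'=[u,r',i-1,j-1]$. If $x'$ is a tuple, then $x'\to_ay'$ by
  definition. If $x'=\flat$, then $i=1$ or $t'$ is an epistemic past
  state, and in the latter case $r'=t'$. Either way $y'=\flat$, so
  again $x'\to_ay'$.

  \medskip
  \textsc{Quotient:} Let $X$ be the quotient of $X_0$ by bisimilarity,
  with preconditions treated as labels. The quotient map preserves
  preconditions and depths, and it maps the yesterdays and
  $\to_a$-successors of each event onto those of its image. Hence it
  preserves all nine conditions and induces a bisimulation between
  $M[X_0]$ and $M[X]$. The class of a tuple is determined by its
  precondition and by $|\Agnt|+1$ sets of classes, namely those of its
  yesterdays and of its $\to_a$-successors. Each of these events is
  $\flat$ or a tuple with smaller $i+j$. Induction on $i+j$ thus gives
  a computable bound on the size of $X$, independent of $M$ and $U$.

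  Let $\mathcal{F}_k$ contain, up to isomorphism, all actions in
  $\Rng$ within this bound whose preconditions are $\top$ or formulas
  $\chi_j(\cdot)$ with $j\leq k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:main}(a)]
  Let $\varphi$ be static of depth at most $k$, and form
  $\mathcal{F}_k$ for its letters. By Lemma~\ref{lemma:bounded},
  \begin{equation}
    \label{eq:reduction}
    [N]\varphi\leftrightarrow
    \bigwedge_{(X,x)\in\mathcal{F}_k}[X,x]\varphi
  \end{equation}
  is valid. Working from the inside out, we remove all dynamic
  modalities using \eqref{eq:reduction} and the reduction axioms of
  $\DETL$. What remains is a formula of multi-modal $\mathsf{K}$.
\end{proof}

The same reduction shows that $\DETL$, extended with
\eqref{eq:reduction} and replacement of equivalents, is sound and
complete for these ranges. It also gives synthesis: in every situation
where some action of $\Rng$ achieves the static goal $\varphi$, an
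action on the fixed list $\mathcal{F}_k$ does.

\section{Undecidability Results}
\label{section:hard}

In Sections~\ref{section:patterns} and~\ref{section:arithmetic}, the
range is blind or overwriting. We associate with each situation a set
of words that actions can only shrink. The examples let us test
properties of this set, and nested quantifiers then play out the
evaluation game of an arithmetical sentence.

\subsection{Patterns and Comparisons}
\label{section:patterns}

We keep the conventions of Section~\ref{section:examples}. A
\emph{$\Diamond$-formula} is built from $p$ using Boolean connectives
and $\Diamond$. A \emph{path} follows the successor relation. Apart
from the loops at $\flat$, the action models built here have no arrows
for agents other than $a$.

For binary words $y$, define
\[
\pi_\varepsilon\eqdef\top,\qquad
\pi_{1y}\eqdef\Diamond(p\land\pi_y),\qquad
\pi_{0y}\eqdef\Diamond(\lnot p\land\pi_y).
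\]
We shall use two finite alphabets $\Delta$ and $\Sigma$. Identify
$\Delta$ with $\{1,\dots,m\}$ and $\Sigma$ with a set of integers
greater than $m+1$. Put
\[
\mu\eqdef\pi_{1^{m+1}},\qquad
\theta_\sigma\eqdef\lnot p\land\pi_{1^\sigma0}\quad(\sigma\in\Sigma).
\]
A path $w,v_1,\dots,v_n$ \emph{spells} $\sigma_1\cdots\sigma_n$ if
$v_i\models\theta_{\sigma_i}$ for all $i$. Let
$\mathcal{L}(w)\subseteq\Sigma^*$ be the set of words spelled by paths
from $w$. It is closed under prefixes. Membership of a given word is
expressed by an existential formula, so for every executable action
$(U,s)$ we have
\begin{equation}
  \label{eq:shrink}
  \mathcal{L}(w,s)\subseteq\mathcal{L}(w).
\end{equation}

\begin{definition}[Patterns and Probes]
  A \emph{pattern} is a finite directed graph with a set of
  \emph{initial} nodes. Each node $r$ has a \emph{tail} $y_r$, which
  is a binary word that is empty or begins with $1$, and a
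  \emph{guard}, which is a $\Diamond$-formula implying
  $\lnot p\land\mu\land\pi_{y_r}$. A \emph{probe} is a pattern whose
  tails all have the form $1^j$ with $0\leq j\leq m$.

  We regard a pattern $A$ as a plain action. Its nodes become events,
  with their guards as preconditions. We add a point $o$ with
  precondition $\top$ and arrows to the initial nodes. For each node
  $r$ with tail $b_1\cdots b_n$, we add \emph{tail events}
  $r_1,\dots,r_n$ with $r\to_ar_1\to_a\cdots\to_ar_n$. The
  precondition of $r_i$ is $\pi_{b_{i+1}\cdots b_n}$, conjoined with
  $p$ if $b_i=1$ and with $\lnot p$ if $b_i=0$. Given $(M,w)$, we
  write $A(w)$ for the set of successors of $(w,o)$ in $M[A]$.
\end{definition}

We shall use two properties of a world $(v,r)$ of $M[A]$ in which $r$
is a node. Its $\lnot p$-successors again have nodes as their events.
Also, for $y$ beginning with $1$, it satisfies $\pi_y$ iff $y$ is a
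prefix of $y_r$. Thus, if $y_r=1^\sigma0$, it satisfies $\theta_\tau$
just for $\tau=\sigma$. If $A$ is a probe, it falsifies $\mu$.

\begin{lemma}[Comparison]
  \label{lemma:comparison}
  From probes $A$ and $B$ one can compute a formula $\Inc(A,B)$ that
  holds at a situation $(M,w)$ iff $A(w)\sqsubseteq B(w)$.
\end{lemma}
\begin{proof}
  Form a graph $F$ from disjoint copies of the actions $A$ and $B$ by
  identifying their points $o$ and adding an event $e$. Draw arrows to
  $e$ from $o$, from $e$, and from the initial nodes of $A$. The
  action model $G$ consists of three \emph{layers} $F\times\{l\}$, for
  $l=0,1,2$. Each layer has the epistemic arrows of $F$, and
  $(x,0)\leadsto(x,1)\leadsto(x,2)$ for all $x$. The preconditions in
  layers $0,1,2$ are as follows.
  \[
  \begin{array}{l|c|c}
    & \text{blind range} & \text{overwriting range}\\\hline
    o & \top,\ \top,\ \top & \top,\ \top,\ \top\\
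    e & \top,\ \top,\ \bot & \top,\ \bot,\ \bot\\
    r\neq o\text{ in }A & \pre(r),\ \pre(r),\ \pre(r)
      & \bot,\ \pre(r),\ \bot\\
    r\neq o\text{ in }B & \pre(r),\ \pre(r),\ \pre(r)
      & \bot,\ \bot,\ \pre(r)
  \end{array}
  \]
  Write $w_l$ for the world $(w,(o,l))$ of $M[G]$.
  \begin{itemize}
  \item Case: the range is blind.

    Add to $G$ an epistemic past state $\flat$ as the yesterday of
    every event in layer $0$. Then $(G,(o,2))$ satisfies all nine
    conditions. The successors of $w_2$ form two sets $S$ and $S'$,
    which are copies of $A(w)$ and $B(w)$ with the same epistemic
    theories. A member $(v,(r,2))$ of $S$ has $v\models\mu$, so its
    yesterday satisfies $\mu$ by way of the event $(e,1)$. For a
    member $(v,(r,2))$ of $S'$, all three worlds $(v,(r,l))$ falsify
    $\mu$. By Example~\ref{example:blind}, we may take
    $\Inc(A,B)\eqdef[G,(o,2)]\beta$.

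  \item Case: the range is overwriting.

    Here $G$ satisfies the six structural conditions. The successors
    of $w_1$ and of $w_2$ are copies of $A(w)$ and of $B(w)$. They
    falsify $\mu$, and nothing epistemically reachable from them has a
    yesterday. If $A(w)\neq\emptyset$, then $w\models\Diamond\mu$, and
    so $w_0\models\Diamond\mu$ by way of $(e,0)$. By
    Example~\ref{example:overwrite}, we may take
    $\Inc(A,B)\eqdef[G,(o,2)]\beta'$. \qedhere
  \end{itemize}
\end{proof}

The \emph{transition graph} of a finite automaton has the transitions
as nodes and an arrow from each transition to those that can follow
it. Its initial nodes are the transitions leaving the initial state. A
\emph{twin} of a node $r$ in a pattern is a new node with the same
predecessors as $r$ (including $o$, if $r$ is initial) and no arrows
to nodes.

\begin{lemma}[Paths]
  \label{lemma:paths}
  From a regular set $K\subseteq\Sigma^*$ and a $\Diamond$-formula
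  $\varphi$ one can compute a formula $\may{K}\varphi$ that holds at
  $w$ iff some path from $w$ spells a word of $K$ and ends at a
  $\varphi$-world.
\end{lemma}
\begin{proof}
  The empty word can be handled by a disjunct $\varphi$, so assume
  $\varepsilon\notin K$. Let $B$ be the transition graph of an
  automaton for $K$, where a transition reading $\sigma$ has guard
  $\theta_\sigma$ and empty tail. Obtain $A$ from $B$ by giving each
  transition into an accepting state a twin, with guard
  $\theta_\sigma\land\varphi$ and tail $1$.

  If there is a path of the required kind, of length $n$, then
  $\Diamond^np$ holds somewhere in $A(w)$ and nowhere in $B(w)$. If
  there is none, then no twin is reached from $(w,o)$, so $A(w)$ and
  $B(w)$ generate the same epistemic structure. Hence
  $\lnot\Inc(A,B)$ is the desired formula.
\end{proof}

We write $[K]\varphi$ for $\lnot\may{K}\lnot\varphi$.

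\subsection{Encoding Arithmetic}
\label{section:arithmetic}

Fix an arithmetical sentence
$\alpha=Q_1n_1\cdots Q_kn_k\,\rho(n_1,\dots,n_k)$, with $k\geq1$ and
$\rho$ quantifier-free. On unary inputs, $\rho$ can be evaluated in
logarithmic space. We can therefore construct a deterministic Turing
machine that decides $\rho$ without leaving the cells of its input.
Write its configurations as words, with the state attached to the
scanned symbol and with a final symbol ${\dashv}$ that occurs nowhere
else. The initial configuration for $\vec n$ is
\[
\mathtt{b}\,\mathtt{i}^{n_1}\mathtt{c}\cdots
\mathtt{i}^{n_k}\mathtt{c}\,{\dashv},
\]
where $\mathtt{b}$ is a left end marker carrying the initial state.
Let $\Delta$ consist of the symbols used in configurations and a new
symbol $\#$. Let $R$ consist of the following pairs $(y,z)$ of words
of equal length:
\begin{itemize}
\item $y\in\#^*{\dashv}$ and $z$ is an initial configuration;
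\item $y$ is a configuration that yields $z$ in one step;
\item $y=z$ is an accepting configuration.
\end{itemize}
An infinite $R$-sequence starts at the initial configuration for
$\vec n$ iff $\rho(\vec n)$ holds. In that case the sequence uses only
finitely many pairs.

As a set of words over $\Delta\times\Delta$, the relation $R$ is
regular. Choose a partial deterministic automaton $D$ for it such that
every state can reach an accepting state and no transition enters the
initial state. Let $\Sigma$ be the set of transitions of $D$. Let
$(f(\sigma),g(\sigma))$ be the pair read by $\sigma$, and extend $f$
and $g$ to words. A \emph{run} is a sequence of consecutive
transitions starting at the initial state. Each run extends to an
accepting one, so a run $x$ is accepting iff $f(x)$ ends in
${\dashv}$.

Let $P_f$ and $P_g$ be the probes on the transition graph of $D$ in
which $\sigma$ has guard $\theta_\sigma$ and has tail $1^{f(\sigma)}$
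or $1^{g(\sigma)}$, respectively. Put $\Closed\eqdef\Inc(P_g,P_f)$.
Call a model \emph{clean} if it is finite and no letter other than $p$
is true anywhere in it. Updates of clean models are clean.

\begin{lemma}[Closure]
  \label{lemma:closure}
  Let $(M,w)$ be a situation.
  \begin{enumerate}
  \item[(a)] If $w\models\Closed$, then for each accepting run
    $x\in\mathcal{L}(w)$ there is an accepting run
    $x'\in\mathcal{L}(w)$ with $f(x')=g(x)$.
  \item[(b)] Suppose $M$ is clean and $H\subseteq\mathcal{L}(w)$ is a
    finite set of accepting runs with $g(H)\subseteq f(H)$. Then some
    action in the range leads to a point $w'$ with
    $H\subseteq\mathcal{L}(w')$ and $w'\models\Closed$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  (a) For $\delta\in\Delta$, let
  $\eta_\delta\eqdef\lnot p\land\pi_{1^\delta}\land
  \lnot\pi_{1^{\delta+1}}$. If $g(x)=\delta_1\cdots\delta_n$, then
  \[
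  \eta_{\delta_1}\land\Diamond(\eta_{\delta_2}\land
  \Diamond(\cdots\land\Diamond\eta_{\delta_n}))
  \]
  holds somewhere in $P_g(w)$, and hence somewhere in $P_f(w)$. The
  events along a witnessing path in $M[P_f]$ form a run
  $x'\in\mathcal{L}(w)$ with $f(x')=g(x)$. This word ends in
  ${\dashv}$, so $x'$ is accepting.

  (b) Build a clean tree model $T$ as follows. Its root agrees with
  $w$ on $p$. For each $x=\sigma_1\cdots\sigma_n$ in $H$, a separate
  branch of $n$ worlds satisfying $\lnot p$ leaves the root. From the
  $j$th of these hangs a side path whose values of $p$ read
  $1^{\sigma_j}0$. Since $H\subseteq\mathcal{L}(w)$, there is a map
  $h:T\to M$ that preserves arrows and valuations and sends the root
  to $w$.

  Turn $T$ into a plain action, pointed at the root, by letting
  $\pre(t)$ define the epistemic bisimilarity class of $h(t)$ in the
  finite model $M$. Play this action. The map $(v,t)\mapsto t$ is an
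  epistemic bisimulation onto $T$: if $t\to_at'$, then
  $h(t)\to_ah(t')$, so $v$ has a successor satisfying $\pre(t')$, and
  the other clauses are clear. It therefore suffices to check
  $H\subseteq\mathcal{L}(t)$ and $P_g(t)\sqsubseteq P_f(t)$ at the
  root $t$ of $T$.

  The first holds by construction. For the second, note that $P_g(t)$
  has one member for each $x\in H$. This member generates a
  \emph{comb}: a path of $|x|$ worlds satisfying $\lnot p$, with side
  paths of $p$-worlds whose lengths are the letters of $g(x)$. The
  same is true of $P_f$ and $f$. As $g(H)\subseteq f(H)$, each comb of
  $P_g$ is isomorphic to a comb of $P_f$.
\end{proof}

For $0\leq i\leq k$ and $\vec n\in\Nat^i$, let $c(\vec n)$ be the
unique run with $f$-image in $\#^*$ and $g$-image
$\mathtt{b}\,\mathtt{i}^{n_1}\mathtt{c}\cdots\mathtt{i}^{n_i}\mathtt{c}$.
Let $C_i$ be the set of these runs, and let $J$ be the set of
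accepting runs in $C_k\Sigma$. These sets are regular. Let $Z$ be the
set of transitions $\sigma$ that leave the initial state and have
$f(\sigma)\neq\#$. Define
\begin{align*}
  X_i(w)&\eqdef\{\vec n\in\Nat^i\mid c(\vec n)\in\mathcal{L}(w)\},\\
  \ok_i&\eqdef\may{C_i}\top\ \land\
  \bigwedge_{\sigma\in Z}\Diamond\theta_\sigma\ \land\
  [(C_i\cup Z)\Sigma^*]\bigwedge_{\sigma\in\Sigma}\Diamond\theta_\sigma.
\end{align*}
We think of $X_i(w)$ as the values still available for the first $i$
variables. The formula $\ok_i$ says that some value is available and
that nothing needed later has been destroyed. Precisely, if
$w\models\ok_i$, then $X_i(w)\neq\emptyset$ and
\begin{equation}
  \label{eq:supply}
  (\{c(\vec n)\}\cup Z)\Sigma^*\subseteq\mathcal{L}(w)
  \quad\text{for each }\vec n\in X_i(w).
\end{equation}

\begin{lemma}[Moves]
  \label{lemma:moves}
  Let $i<k$, $w\models\ok_i$, $\vec n\in X_i(w)$, and $n\in\Nat$. Then
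  some action in the range leads to a point $w'$ with
  $w'\models\ok_{i+1}$ and $X_{i+1}(w')=\{(\vec n,n)\}$.
\end{lemma}
\begin{proof}
  Let $K$ be the set of prefixes of words in
  $(\{c(\vec n,n)\}\cup Z)\Sigma^*$. Take a partial deterministic
  automaton for $K$ with all states accepting. Play the pattern on its
  transition graph in which a transition reading $\sigma$ has guard
  $\theta_\sigma$ and tail $1^\sigma0$. The paths from the new point
  $w'$ that spell $x$ are exactly those obtained by pairing a path
  from $w$ that spells $x$ with the run of this automaton on $x$. By
  \eqref{eq:supply}, it follows that $\mathcal{L}(w')=K$. This gives
  the value of $X_{i+1}(w')$ and the first two conjuncts of
  $\ok_{i+1}$.

  Now let a path from $w'$ spell $x\in(C_{i+1}\cup Z)\Sigma^*$, and
  let $\sigma\in\Sigma$. Since $x\in(C_i\cup Z)\Sigma^*$, the
  projection of this path extends to a path spelling $x\sigma$. Since
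  $x\sigma\in K$, so does the path itself.
\end{proof}

\begin{theorem}[Arithmetic]
  \label{theorem:arithmetic}
  Fix a blind or overwriting range. From an arithmetical sentence
  $\alpha$ one can compute an $L_N$-formula that is true at
  $(M_0,w^*)$ if $\alpha$ is true and is unsatisfiable otherwise. The
  actions named in this formula have epistemic preconditions and
  satisfy the six structural conditions. In the blind case they
  satisfy all nine conditions.
\end{theorem}
\begin{proof}
  Define $\Phi_k\eqdef\may{N}(\may{J}\top\land\Closed)$ and, for
  $i<k$,
  \[
  \Phi_i\eqdef
  \begin{cases}
    \may{N}(\ok_{i+1}\land\Phi_{i+1}) & \text{if }Q_{i+1}=\exists,\\
    [N](\ok_{i+1}\to\Phi_{i+1}) & \text{if }Q_{i+1}=\forall.
  \end{cases}
  \]
  Let $\alpha_i(n_1,\dots,n_i)$ be $\alpha$ without its first $i$
  quantifiers. If $i<k$ and $Q_{i+1}=\forall$, call $w$
  \emph{$i$-winning} when every member of $X_i(w)$ satisfies
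  $\alpha_i$. For the other values of $i$, call $w$ $i$-winning when
  some member does. We show by downward induction on $i$ that,
  whenever $M,w\models\ok_i$,
  \begin{enumerate}
  \item[(i)] if $w\models\Phi_i$, then $w$ is $i$-winning; and
  \item[(ii)] the converse holds if $M$ is clean.
  \end{enumerate}
  Note that if $i<k$ and an action leads from $w$ to $w'$, then each
  member of $X_{i+1}(w')$ extends a member of $X_i(w)$, by
  \eqref{eq:shrink}.
  \begin{itemize}
  \item Base case: $i=k$.

    For (i), let a witnessing action lead to $w'$. Then
    $\mathcal{L}(w')$ contains a run in $J$. This run extends some
    $c(\vec n)$, and $\vec n\in X_k(w)$ by \eqref{eq:shrink}. Repeated
    use of Closure~(a) gives an infinite $R$-sequence from the initial
    configuration for $\vec n$. Hence $\rho(\vec n)$ holds.

    For (ii), take $\vec n\in X_k(w)$ satisfying $\rho$. Let $H$
    consist of the run in $J$ extending $c(\vec n)$ and the runs for
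    the steps of the computation on $\vec n$, including the final
    loop. Then $g(H)\subseteq f(H)$, and $H\subseteq\mathcal{L}(w)$ by
    \eqref{eq:supply}. Apply Closure~(b).

  \item Induction step with $Q_{i+1}=\exists$.

    For (i), a witnessing action leads to an $(i+1)$-winning $w'$ with
    $X_{i+1}(w')\neq\emptyset$. So some $(\vec n,n)\in X_{i+1}(w')$
    satisfies $\alpha_{i+1}$, and then $\vec n\in X_i(w)$ satisfies
    $\alpha_i$. For (ii), choose $\vec n\in X_i(w)$ and $n$ with
    $\alpha_{i+1}(\vec n,n)$, and apply Lemma~\ref{lemma:moves} and
    the induction hypothesis.

  \item Induction step with $Q_{i+1}=\forall$.

    For (i), take any $\vec n\in X_i(w)$ and $n\in\Nat$. The point
    given by Lemma~\ref{lemma:moves} satisfies $\Phi_{i+1}$, so
    $\alpha_{i+1}(\vec n,n)$ holds. For (ii), let any action lead to a
    point $w'$ satisfying $\ok_{i+1}$. Then $X_{i+1}(w')$ is nonempty
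    and all its members satisfy $\alpha_{i+1}$. So $w'$ is
    $(i+1)$-winning and satisfies $\Phi_{i+1}$.
  \end{itemize}
  The $\lnot p$-world of $M_0$ satisfies every $\theta_\sigma$, so
  $M_0,w^*\models\ok_0$. A point satisfying $\ok_0$ is $0$-winning iff
  $\alpha$ is true. Hence $\ok_0\land\Phi_0$ is the required formula.
  The only actions it names are those of Lemma~\ref{lemma:comparison}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:main}(b)]
  Theorem~\ref{theorem:arithmetic} reduces true arithmetic to truth at
  $(M_0,w^*)$, and also to satisfiability in any class containing
  $M_0$. Conversely, consider any decidable range. Finite situations
  in which only finitely many letters are ever true can be coded by
  numbers, and products are computable on these codes. By recursion on
  $\varphi\in L_N$, we compute an arithmetical formula defining the
  codes of the situations that satisfy $\varphi$. The modality $[N]$
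  becomes a quantifier over codes of actions.
\end{proof}

\subsection{$\Sfive$ Actions}
\label{section:s5}

A structure is $\Sfive$ if all its epistemic relations are equivalence
relations. The actions used so far are not, but in the blind case this
can be arranged. Let $\Agnt=\{a,b\}$, and let $q$ be a second letter.
Let $M_1$ be the atemporal model with universal epistemic relations
and three worlds, whose sets of true letters are $\{p,q\}$, $\{q\}$,
and $\{p\}$. Let $v^*$ be the first of these worlds. This is the
running example of \cite[Figure~1]{RSY}.

\begin{theorem}[Arithmetic in $\Sfive$]
  \label{theorem:s5}
  Let $\Rng$ be a decidable range of $\Sfive$ actions with epistemic
  preconditions that contains $(U^\sharp,s)$ for every plain $\Sfive$
  action $(U,s)$. Then the set of $L_N$-formulas true at $(M_1,v^*)$
  is many-one equivalent to true arithmetic. This remains so if
  formulas may name only $\Sfive$ actions that have epistemic
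  preconditions and satisfy all nine conditions.
\end{theorem}
\begin{proof}
  The upper bound is as before. For the lower bound, we reinterpret
  the preceding construction. All models that arise from $M_1$ are
  finite and $\Sfive$ and use only its three valuations. We consider
  only such models, and they take the place of the clean ones.

  \medskip
  \textsc{Subdivision:} Call the $q$-worlds \emph{vertices} and the
  other worlds \emph{links}. A vertex $v'$ is now a \emph{successor}
  of a vertex $v$ if $v\to_au\to_bv'$ for some link $u$. This makes
  the vertices of $M$ into a one-agent model $M^\circ$. Throughout the
  construction, read $\Diamond\varphi$ as
  $\Diamond_a(\lnot q\land\Diamond_b(q\land\varphi))$ and $\Box$ as
  its dual. Existential formulas remain existential, so
  \eqref{eq:shrink} still holds.

  The \emph{subdivision} $\widehat T$ of a one-agent atemporal
  structure $T$ has as its elements the states and the arrows of $T$.
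  An $a$-class consists of a state and its outgoing arrows. A
  $b$-class consists of a state and its incoming arrows. If $T$ is a
  Kripke model, its worlds become vertices with the same value of $p$,
  and its arrows become links. If $T$ is an action model whose
  preconditions are $\Diamond$-formulas, an event $r$ gets
  precondition $q\land\pre(r)$, and an arrow $(r,r')$ gets
  \[
  \lnot q\land\Diamond_a(q\land\pre(r))\land\Diamond_b(q\land\pre(r')).
  \]
  Ignoring temporal arrows, the definition of the product gives
  \[
  (M[\widehat A\,])^\circ=M^\circ[A]
  \qquad\text{and}\qquad
  \widehat T[\widehat A\,]\cong\widehat{T[A]}.
  \]
  To play a pattern $A$ now means to execute $(\widehat A^\sharp,o)$.
  We define $\Inc(A,B)$ from the blind version of $G$ by subdividing
  each layer. Corresponding events of consecutive layers are again
  joined by $\leadsto$, and $\flat$ again precedes layer $0$. These
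  actions are $\Sfive$ and satisfy all nine conditions.

  \medskip
  \textsc{Comparison:} Preconditions in the range can now see more
  than $\Diamond$-formulas can, so Lemma~\ref{lemma:comparison} is
  replaced by two implications. Let $w_2$, $S$, and $S'$ be as in the
  blind case of its proof.
  \begin{enumerate}
  \item[(C1)] If $w\models\Inc(A,B)$, then each $\Diamond$-formula
    true somewhere in $A(w)$ is true somewhere in $B(w)$.
  \item[(C2)] Suppose that for each $w_2\to_au\to_bz$ with $u$ a link
    and $z\in S$, there is $w_2\to_au'\to_bz'$ with $z'\in S'$ such
    that $u'$ and $z'$ are epistemically bisimilar to $u$ and $z$.
    Then $w\models\Inc(A,B)$.
  \end{enumerate}
  For (C1), subdivide the witness of Example~\ref{example:blind}. For
  (C2), suppose $(U,s)$ witnesses the failure of $\beta$. As in that
  example, $(w_2,s)$ has a successor, but none with first coordinate
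  in $S'$. So $(w_2,s)\to_a(u,t)\to_b(z,r)$ for some link $u$ and
  $z\in S$. The preconditions are epistemic, so also
  $(w_2,s)\to_a(u',t)\to_b(z',r)$, a contradiction.

  \medskip
  \textsc{Closure:} Part (a) of Lemma~\ref{lemma:closure} uses only
  (C1). In part (b), the map $h:T\to M^\circ$ extends to a map
  $\widehat T\to M$ that preserves arrows and valuations: send each
  arrow to a witnessing link. As before, we obtain an $\Sfive$ action
  that leads to a situation epistemically bisimilar to $\widehat T$.
  After the product with the subdivided $G$, this bisimulation lifts
  to one between the top layers that relates only worlds with the same
  event. So it suffices to verify the hypothesis of (C2) in the
  subdivision of $T[G_2]$, where $G_2$ is layer $2$ of $G$.

  The part of $T[G_2]$ reachable from its point is a tree, consisting
  of the point and the combs of $P_g$ and $P_f$. We check that no
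  other arrow enters this tree. The point has no predecessor. A
  predecessor of a comb world $(v,r)$ has the form $(u,r')$, where $u$
  is the parent of $v$ in $T$.
  \begin{itemize}
  \item If $r$ is a tail event, then $r'$ is its only predecessor.
  \item If $r$ is a node and $u$ is the root, then $r'=o$, as the root
    satisfies no guard.
  \item If $r$ is a node and $u$ is not the root, then $r$ is not
    initial, because no transition of $D$ enters the initial state. So
    $r'$ is the unique node of the same probe whose guard holds at
    $u$.
  \end{itemize}
  Hence exchanging two isomorphic combs is an automorphism of $T[G_2]$
  that fixes the point. It induces an automorphism of the subdivision,
  which gives the hypothesis of (C2).

  \medskip
  \textsc{Paths:} We need a new formula for Lemma~\ref{lemma:paths}.
  Put $\go\eqdef\lnot p\land\mu$ and
  $\halt\eqdef\lnot p\land\pi_{1^{m+2}}$. A \emph{$\go$-path} is a
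  path whose vertices after the first satisfy $\go$. Let $B_0$ be the
  probe with one initial node, which has a loop, guard $\go$, and
  empty tail. For a $\Diamond$-formula $\psi$, let $A_\psi$ add to
  $B_0$ a twin with guard $\go\land\lnot\psi$ and tail $1$. Put
  $\Safe(\psi)\eqdef\psi\land\Inc(A_\psi,B_0)$.

  If $\Safe(\psi)$ holds at a vertex $w$, then every finite $\go$-path
  from $w$ ends at a $\psi$-vertex. This follows from (C1), applied to
  the formulas $\Diamond^np$. In the other direction, $\Safe(\psi)$
  holds at $w$ provided that $\psi$ holds at $w$ and at every
  $\go$-vertex epistemically connected to $w$. For then the twin, its
  adjacent arrows, and its tail event occur nowhere in the epistemic
  component of $w_2$. What remains of $A_\psi$ is a copy of $B_0$.
  Exchanging the two is an automorphism of this component that fixes
  $w_2$, so (C2) applies.

  Given $K\subseteq\Sigma^+$ and $\varphi$, take the pattern $A$ from
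  the proof of Lemma~\ref{lemma:paths}, but give the twins tail
  $1^{m+2}$ and the other nodes tail $1^{m+1}$. After it is played,
  the point falsifies $\halt$. The path we seek existed iff some
  $\go$-path from the new point ends at a $\halt$-vertex. We claim
  that this is expressed by
  \[
  \xi\eqdef\may{N}\bigl(\Safe(\halt\lor\Diamond\go)\land
  [N]\lnot\Safe(\Diamond\go)\bigr).
  \]

  Suppose there is such a $\go$-path, of length $n$. Play the pattern
  that is a chain of $n$ nodes with only the first initial. The guard
  of the $j$th node says that $\go$ holds and that a $\go$-path of
  length $n-j$ leads to a $\halt$-vertex. The last node has tail
  $1^{m+2}$ and the others have tail $1^{m+1}$. The new point and all
  $\go$-vertices connected to it satisfy $\halt\lor\Diamond\go$, which
  gives the first conjunct. There is no infinite path from the new
  point, nor after any further action. This gives the second conjunct,
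  since $\Safe(\Diamond\go)$ implies that there is an infinite path.

  Conversely, let a witness for $\xi$ lead to $(M',w')$. By
  Projection, it suffices to find a $\go$-path from $w'$ to a
  $\halt$-vertex. If there is none, the first conjunct yields an
  infinite $\go$-path from $w'$. As $M'$ is finite, the vertices that
  start an infinite $\go$-path are defined by the $\Diamond$-formula
  $\gamma$ saying that there is a $\go$-path of length $|W^{M'}|$.
  Play the pattern with one initial node, which has a loop, guard
  $\go\land\gamma$, and tail $1^{m+1}$. The new point and all
  $\go$-vertices connected to it satisfy $\Diamond\go$. So
  $\Safe(\Diamond\go)$ holds there, contradicting the second conjunct.

  We may thus define $\may{K}\varphi\eqdef[\widehat A^\sharp,o]\xi$,
  handling the empty word as before.

  \medskip
  \textsc{The game:} Lemmas~\ref{lemma:paths} and~\ref{lemma:closure}
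  now hold at all vertices of the models under consideration. The
  proofs of Lemma~\ref{lemma:moves} and of (i) and (ii) in
  Theorem~\ref{theorem:arithmetic} apply to these models unchanged.
  Since $M_1^\circ$ is the one-agent version of $M_0$, we have
  $M_1,v^*\models\ok_0\land\Phi_0$ iff $\alpha$ is true.
\end{proof}

\section{Connections with Previous Work}
\label{section:connections}

\subsection{$\YDEL$}

The logic $\YDEL$ \cite{RSY,Sack,Yap} uses ordinary action models and
records the previous model at each update. Its update by a plain $U$
is the $\DETL$ update by $U^\sharp$ \cite[Theorem~6.12]{RSY}. Adding
$[N]$ to $\YDEL$, with range the actions $(U^\sharp,s)$ for plain
$(U,s)$, therefore amounts to adding a yesterday operator to the logic
of Hales \cite{Hales} while leaving his actions as they are. This
small extension is already as hard as the others.

\begin{corollary}
  Let the range consist of the actions $(U^\sharp,s)$ with $(U,s)$
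  plain, and let formulas name only these actions. Then truth at
  $(M_0,w^*)$ is many-one equivalent to true arithmetic.
\end{corollary}
\begin{proof}
  We need only replace the action $G$ in Lemma~\ref{lemma:comparison}.
  For a probe $A$, let $A{+}\psi$ add events $e,e'$ with preconditions
  $\psi,\top$ and arrows $o\to_ae\to_ae'\to_ae'$. Let $I$ have one
  event, with a loop and precondition $\top$. Execute
  $(B{+}\mu)^\sharp$, then $I^\sharp$, and then
  $(A{+}\lnot\mu)^\sharp$.

  After each of the first two steps, the successors of the point are
  copies of the members of $B(w)$, which falsify $\mu$, and copies of
  the $\mu$-successors of $w$. The third step copies the former and
  turns the latter into copies of the members of $A(w)$. So the copies
  of $A(w)$ satisfy $\may{Y}\mu$, and the copies of $B(w)$ falsify
  $\mu$, $\may{Y}\mu$, and $\may{Y}\may{Y}\mu$.
  Example~\ref{example:blind} applies.
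\end{proof}

\subsection{Other Quantifiers over Actions}

The closest earlier result is Hales's elimination and synthesis
theorem for atemporal action models \cite{Hales}, which has an
analogue for arrow update models \cite{AUS}. Our
Theorem~\ref{theorem:main}(a) is its temporal counterpart, and
part~(b) shows that neither hypothesis of~(a) can be dropped. The area
is surveyed in \cite{TBA}.

Satisfiability is undecidable for arbitrary public announcements
\cite{FvD} and for arbitrary arrow updates \cite{AAULund}. With common
knowledge, the latter logic is not recursively axiomatizable
\cite{Kuijer}. From these papers we take the idea that a quantifier
over definable updates can test whether worlds are modally equivalent.
Their updates, however, only delete parts of a model, so model
checking on finite models is decidable. The updates of \cite{Hales}
can enlarge a model, but his quantifier cannot test equivalence. Our
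lower bound comes from having both abilities. The construction of an
action from a map into a finite model, in
Lemma~\ref{lemma:closure}(b), is due to van Ditmarsch and French
\cite{vDF}. Undecidability over a given finite model also occurs in
epistemic planning \cite{BA}, where one searches through sequences of
actions from a prescribed finite set.

Baltag, \"Ozg\"un, and Vargas Sandoval \cite{APALM} obtain a
recursively axiomatizable logic of arbitrary announcements by giving
models a memory of their initial state, to which announcements may
refer. Our results show that, for action models, this access to the
memory is essential.

\section{Conclusion}

We have classified the quantifier $[N]$ for every set of the
conditions in Definition~\ref{def:conditions} and for both kinds of
precondition. The six structural conditions make no difference. The
quantifier is eliminable when actions preserve history and their
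preconditions may mention it, and otherwise it expresses true
arithmetic on a two-world model. Anyone who wants a decidable
``tomorrow'' operator of this form therefore needs both features.

Two questions remain. We have shown that validity in the hard cases is
not arithmetical, but we have not determined its exact degree. Also,
for $\Sfive$ actions we have treated only model checking with
epistemic preconditions, so the full classification in that setting is
still to be found.

\end{document}
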